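# Subgradient Descent for Composite Robust MDPs: A Two-State Refutation and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *A Unified MDP Framework for Solving Robust, Convex, Multi-Discount Constraints, and Beyond* asserts that projected subgradient descent solves every Composite Robust MDP (CompRMDP) with finite coverage at rate $T^{-1/4}$. **That statement is false, so it cannot be proved at full strength.** Its failure already follows from Kitamura et al. (2026). We give a shorter refutation, by symmetry, on two states. We then prove that the rate holds under the original hypotheses up to an explicit additive term, whose order cannot be improved. The proof uses one minimization and one test policy, with no subdifferential calculus or minimax theorem. It yields the corrected convergence theorem of Kitamura et al. (2026) in full, with no additive term and no larger constant. It also covers $s$-rectangular uncertainty, which they list as open.

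## 1 Introduction

Many extensions of the Markov Decision Process (MDP) ask one policy to perform well in several models. Kitamura et al. (n.d.), hereafter *the source paper*, express such problems as

$$
\text{(CompRMDP)}\qquad F^\star:=\min_{\pi\in\Pi}F(\pi),\qquad F(\pi):=\max_{M\in\mathcal M}\big[J_M(\pi)-\psi(M)\big]. \tag{1}
$$

Here $\mathcal M$ is a compact set of MDPs, $J_M$ is the discounted total cost, and $\psi$ is a bounded penalty. Their Theorem 1 claims that pointwise maxima preserve gradient dominance. Their Theorem 2 deduces that, if a coverage coefficient $D_{\mathcal M}$ is finite, projected subgradient descent with step size $T^{-1/2}$ satisfies

$$
\min_{1\le t\le T}F(\pi_t)-F^\star=\mathcal O(T^{-1/4}). \tag{2}
$$

Both claims fail on the following instance.

**Example 1** (Stay or switch). There are two states, the initial distribution is uniform, and $\psi=0$. The action *stay* keeps the current state, and the action *switch* moves to the other one. Fix any $0\le\gamma_0<\gamma_1<1$, and let $\mathcal M=\{M_0,M_1\}$, where

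- $M_0$ has discount $\gamma_0$ and charges $1-\gamma_0$ for staying;
- $M_1$ has discount $\gamma_1$ and charges $1-\gamma_1$ for switching.

All other costs are zero.

A policy that switches with the same probability $x$ in both states has $F=\max\{1-x,x\}\ge1/2$. Subgradient descent never breaks this symmetry. Yet for $(\gamma_0,\gamma_1)=(0,1/2)$, switching with probabilities $1$ and $1/7$ gives $F=3/7$.

The underlying error is known. The source paper's argument around its Equation (25) needs $\min_g\max_u\langle g,u\rangle$ to be unchanged when the set of vectors $g$ is replaced by its convex hull. The erratum to Kitamura et al. (2025) points out that this identity is false. Kitamura et al. (2026) give a three-state robust MDP (RMDP) with a suboptimal strict local minimum, and prove NP-hardness results. They restore (2) under a full-support initial distribution when either the worst-case kernel is unique or a robust action-value function exists. Their proof, the simplest we know, combines Danskin's subdifferential formula, the gradient of the Moreau envelope, the stationarity analysis of Davis & Drusvyatskiy (2018), and Carathéodory's theorem. We therefore ask: *how much of (2) is true, and how little is needed to prove it?*

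### 1.1 Contributions

**A shorter refutation (Section 3.1).** Example 1 defeats the algorithm from the uniform policy, for every step size and tie-breaking rule. No estimate on the trajectory is needed. Unlike Kitamura et al. (2026), we do not exhibit a strict local minimum, since refuting (2) does not require one.

**A short proof of the corrected theorem (Section 3.2).** We match two statements about the worst-case models at a policy $z$ near an iterate.

- There is *one* direction in which *every* worst-case model improves in proportion to the optimality gap, up to an error $\beta$.
- In *every* direction, *some* worst-case model improves only slightly.

Together they bound the gap at $z$. We never characterize $\partial F$, differentiate an envelope, or optimize over mixtures of worst-case models.

**Consequences (Section 4).** Table 1 lists the settings covered. Whenever $\beta=0$, a smaller constant step size reduces the number of updates from $\mathcal O(\varepsilon^{-4})$ to $\mathcal O(\varepsilon^{-3})$.

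Table 1: The additive term $\beta$ in Theorem 2, under its coverage conditions.

| Setting | Kitamura et al. (2026) | This paper |
|---|---|---|
| General uncertainty set | (2) fails | Explicit $\beta$, sharp in order |
| Unique worst-case dynamics, including convex MDPs | (2) holds | $\beta=0$ |
| A robust action-value function exists | (2) holds | $\beta=0$ |
| $s$-rectangular RMDP | Dominance left open | $\beta=0$ |

## 2 Preliminaries

**Notation.** The state and action sets $\mathcal S,\mathcal A$ are finite. A stationary policy $\pi$ assigns an action distribution $\pi(s)$ to each state. The policy set $\Pi\subset\mathbb R^{\mathcal S\times\mathcal A}$ is thus a product of simplices, with diameter at most $\sqrt{2|\mathcal S|}$ in the Euclidean norm $\|\cdot\|$.

**Markov Decision Process.** A model $M=(\mu,\gamma,c,P)$ consists of an initial distribution, a discount factor, a cost and a transition kernel. Let $c^\pi$ and $P^\pi$ be the cost vector and transition matrix induced by $\pi$. Define

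$$
\rho_M^\pi:=\mu^\top(I-\gamma P^\pi)^{-1},\qquad V_M^\pi:=(I-\gamma P^\pi)^{-1}c^\pi,\qquad J_M(\pi):=\langle\mu,V_M^\pi\rangle,
$$

and $Q_M^\pi(s,a):=c(s,a)+\gamma\langle P(\cdot\mid s,a),V_M^\pi\rangle$. The state occupancy $\rho_M^\pi$ has total mass $(1-\gamma)^{-1}$ and satisfies $\rho_M^\pi(s)\ge\mu(s)$. The policy gradient is

$$
\nabla J_M(\pi)(s,a)=\rho_M^\pi(s)\,Q_M^\pi(s,a).
$$

**Composite Robust MDP.** The set $\mathcal M$ is a compact set of parameter vectors $(\mu,\gamma,c,P)$. Let $c_{\max}>0$ and $\gamma_{\max}<1$ bound $|c|$ and $\gamma$ on $\mathcal M$. Fix a minimizer $\pi^\star$ of $F$. Write $\mathcal M(\pi)$ for the set of maximizers in (1), and call them *active* at $\pi$.

We take $\psi$ to be lower semicontinuous. This loses no generality: since $J_M(\pi)$ is continuous in $M$, replacing a bounded $\psi$ by its lower semicontinuous envelope preserves $F$ and keeps every active model active. Active sets are understood after this replacement.

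Finally, define $\ell$ and fix a positive $L$ as follows:

$$
\ell:=\frac{c_{\max}\sqrt{|\mathcal A|}}{(1-\gamma_{\max})^2},\qquad L\ge\frac{2\gamma_{\max}c_{\max}|\mathcal A|}{(1-\gamma_{\max})^3}.
$$

## 3 Subgradient Descent for CompRMDP

Starting from any $\pi_1\in\Pi$, with step size $\eta>0$, the algorithm performs

$$
\pi_{t+1}=\operatorname{Proj}_\Pi(\pi_t-\eta g_t),\qquad g_t\in\operatorname{conv}\{\nabla J_M(\pi_t):M\in\mathcal M(\pi_t)\}. \tag{3}
$$

This includes the source paper's update, which uses a single active gradient. In the cited papers, the convex hull in (3) is the subdifferential $\partial F(\pi_t)$. *Subgradient dominance* with constant $D$ means that $F(\pi)-F^\star\le D\max_{u\in\Pi}\langle g,\pi-u\rangle$ for every $\pi$ and every $g$ in this hull at $\pi$.

The coverage coefficient is[^1]

$$
D_{\mathcal M}:=\sup_{M,\pi,s}w_M^\pi(s),\qquad w_M^\pi(s):=\frac{\rho_M^{\pi^\star}(s)}{\rho_M^\pi(s)},
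$$

with $0/0:=0$ and $a/0:=\infty$ for $a>0$.

[^1]: The ratio is taken over states, as Section 3.2 of the source paper requires. Over state-action pairs it would be infinite whenever $|\mathcal A|\ge2$, making the original claim vacuous.

### 3.1 Failure of the Original Guarantee

**Theorem 1** (Refutation). *In Example 1, $D_{\mathcal M}\le2/(1-\gamma_1)$ and $F^\star<1/2$. Every run of (3) from the uniform policy has $F(\pi_t)\ge1/2$ for all $t$. Moreover, $F$ is not subgradient dominant with any constant.*

The proof is in Appendix B. The source paper's perturbation of the initial distribution does not help, because that distribution is already uniform.

### 3.2 The Corrected Guarantee

Gradient dominance gives each model its own improving direction. To improve a maximum, all active models need a common one. We measure their disagreement by

$$
\omega:=\sup_{\pi\in\Pi}\ \sup_{M,N\in\mathcal M(\pi)}\|w_M^\pi-w_N^\pi\|_\infty .
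$$

Disagreement is harmless if one active model has the least to gain at every state. Define the *gain*

$$
G_M^\pi(s):=\langle Q_M^\pi(s,\cdot),\,\pi(s)-\pi^\star(s)\rangle .
$$

**Assumption 1** (Least-gain model). Every initial distribution in $\mathcal M$ has all entries at least $\mu_{\min}>0$. For each $\pi$, some $N\in\mathcal M(\pi)$ satisfies $G_N^\pi(s)\le G_M^\pi(s)$ for all $s$ and all $M\in\mathcal M(\pi)$.

We treat two cases together. Case (a) adds no hypothesis to those of the source paper.

- **(a)** $D_{\mathcal M}<\infty$. Set $D:=D_{\mathcal M}$ and $\beta:=2c_{\max}\,\omega/(1-\gamma_{\max})^2$.
- **(b)** Assumption 1 holds. Set $D:=((1-\gamma_{\max})\mu_{\min})^{-1}$ and $\beta:=0$.

**Lemma 1** (One direction for all models). *In either case, for every $z\in\Pi$ there is $u\in\Pi$ such that*

$$
F(z)-F^\star\le D\langle\nabla J_M(z),z-u\rangle+\beta\qquad\text{for all }M\in\mathcal M(z).
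$$

When $\beta=0$, averaging over active models shows that $F$ is subgradient dominant.

**Lemma 2** (Some model for each direction). *For a run of (3) and $T\ge1$, put $\Delta:=F(\pi_1)-F^\star$ and $\sigma:=\sqrt{\Delta/(\eta T)+\eta L\ell^2}$. There are $t\le T$ and $z\in\Pi$ with $\|z-\pi_t\|\le\sigma/L$ such that, for every $u\in\Pi$,*

$$
\langle\nabla J_M(z),z-u\rangle\le2\sigma\|z-u\|\qquad\text{for some }M\in\mathcal M(z).
$$

**Theorem 2** (Corrected convergence). *Let $K:=2D\sqrt{2|\mathcal S|}+\ell/L$. In either case, every run of (3) satisfies*

$$
\min_{1\le t\le T}F(\pi_t)-F^\star\le K\sqrt{\frac{\Delta}{\eta T}+\eta L\ell^2}+\beta. \tag{4}
$$

*For $\eta=T^{-1/2}$, the right-hand side equals $K\sqrt{\Delta+L\ell^2}\;T^{-1/4}+\beta$.*

**Corollary 1** (Fewer updates). *If $\beta=0$ and $\eta=\varepsilon^2/(2K^2L\ell^2)$, then (3) visits an $\varepsilon$-optimal policy within $16K^4L\ell^2\varepsilon^{-3}$ updates.*

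Appendix C proves these four statements.

**Origin of the ideas.** The quadratic penalty and one-step estimate behind Lemma 2 are due to Davis & Drusvyatskiy (2018). We put them into a single minimization over time and policy, in the spirit of Ekeland (1974). The final limit is the directional-derivative argument of Danskin (1966), proved in place.

In Lemma 1(a), the direction is tangent to a segment between occupancy measures. This is the hidden convexity used by Zhang et al. (2020) and Fatkhullin et al. (2024). The latter obtain $\widetilde{\mathcal O}(\varepsilon^{-3})$ complexity for the Moreau envelope value of hidden convex problems. Case (b) weakens Assumption 4.2 of Kitamura et al. (2026), who also explain their conditions as excluding conflict between worst-case models. An additive error of a similar kind appears in Li et al. (2023) for non-rectangular policy evaluation.

## 4 Relation to Existing MDP Problems

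### 4.1 Convex MDP and Unique Worst-Case Dynamics

The ratio $w_M^\pi$ does not involve the cost, which gives the following at once.

**Proposition 1.** *Suppose $D_{\mathcal M}<\infty$ and, at each policy, all active models share $(\mu,\gamma,P)$. Then $\omega=0$, and Theorem 2 holds with $\beta=0$.*

This covers every CompRMDP with finite coverage in which only the cost varies. In particular, the source paper's guarantees survive for convex MDPs with a compact cost set and for feasibility problems with a single discount factor.

### 4.2 Rectangular Robust MDP

In this subsection, $\psi=0$ and all models share $\gamma$ and a full-support $\mu$. A *robust action-value function exists* if, for each $\pi$, some active $N$ has $Q_N^\pi\ge Q_M^\pi$ for all active $M$. The set $\mathcal M$ is *$s$-rectangular* if it is a product $\prod_s\mathcal U_s$, where $\mathcal U_s$ is a compact set of pairs $(c(s,\cdot),P(\cdot\mid s,\cdot))$ (Wiesemann et al., 2013). We do not require convexity.

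**Proposition 2.** *Either condition implies Assumption 1. Hence $F$ is subgradient dominant, and Theorem 2 holds with $\beta=0$.*

The proof is in Appendix D. The $s$-rectangular case settles the open entry in Table 1 of Kitamura et al. (2026). Related robust performance-difference inequalities are used for mirror descent by Wang et al. (2024).

Propositions 1 and 2 recover Corollary 4.4 of Kitamura et al. (2026), including its constant. Their costs lie in $[0,1]$. Subtracting $1/2$ from all costs preserves the gaps and active sets. It also preserves the iterates, since each gradient changes by a constant within each state.

With $H:=(1-\gamma)^{-1}$, we may therefore take $c_{\max}=1/2$ and $L=|\mathcal A|H^3$, and use $\Delta\le H$ and $D\le H/\mu_{\min}$. Our coefficient of $T^{-1/4}$ is then at most

$$
\left(\frac{2\sqrt2\,H\sqrt{|\mathcal S|}}{\mu_{\min}}+\frac1{2H\sqrt{|\mathcal A|}}\right)\sqrt{H+\tfrac14|\mathcal A|^2H^7}.
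$$

Theirs is this expression with $2\sqrt2$ replaced by $4$ and $\frac14$ replaced by $1$.

### 4.3 Multi-Discount Constrained MDP

In Example 1, consider minimizing $J_{M_0}$ subject to $J_{M_1}\le1/2$. By Theorem 1, the optimal value $j^\star$ is below $1/2$. The source paper's bisection procedure only shifts costs by constants, which preserves the symmetry. From the uniform policy, it therefore generates only policies with $J_{M_0}+J_{M_1}=1$. None of these is both $\varepsilon$-optimal and $\varepsilon$-feasible when $2\varepsilon<1/2-j^\star$.

The same example shows that the linear dependence of $\beta$ on $\omega$ cannot be improved.

**Proposition 3** (Sharpness). *In Example 1, take $\gamma_0=0$ and $\gamma_1=\gamma\in(0,1/2]$, with $c_{\max}=1$ and $\gamma_{\max}=\gamma$. Then $\omega\le4\gamma$. With $\beta$ as in case (a), every run from the uniform policy satisfies*

$$
F(\pi_t)-F^\star\ge\gamma/8\ge\beta/256\qquad\text{for all }t.
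$$

The proof is in Appendix D.

## 5 Conclusion

The general convergence claim for CompRMDP fails with two states, two actions and any two distinct discount factors. Under its original hypotheses, the claimed rate holds up to the disagreement term $\beta$. A self-contained argument proves this bound, recovers the corrected theorem of Kitamura et al. (2026), and extends that theorem to $s$-rectangular sets.

## References

A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan. On the Theory of Policy Gradient Methods: Optimality, Approximation, and Distribution Shift. *Journal of Machine Learning Research*, 22(98), 2021.

J. M. Danskin. The Theory of Max-Min, with Applications. *SIAM Journal on Applied Mathematics*, 14(4), 1966.

D. Davis and D. Drusvyatskiy. Stochastic Subgradient Method Converges at the Rate $O(k^{-1/4})$ on Weakly Convex Functions. arXiv:1802.02988, 2018.

I. Ekeland. On the Variational Principle. *Journal of Mathematical Analysis and Applications*, 47(2), 1974.

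I. Fatkhullin, N. He, and Y. Hu. Stochastic Optimization under Hidden Convexity. arXiv:2401.00108, 2024.

S. Kakade and J. Langford. Approximately Optimal Approximate Reinforcement Learning. In *International Conference on Machine Learning*, 2002.

T. Kitamura, A. Ghosh, T. Kozuno, W. Kumagai, K. Hoshino, Y. Hosoe, K. Kasaura, P. Parmas, and Y. Matsuo. A Unified MDP Framework for Solving Robust, Convex, Multi-Discount Constraints, and Beyond. n.d.

T. Kitamura, T. Kozuno, W. Kumagai, K. Hoshino, Y. Hosoe, K. Kasaura, M. Hamaya, P. Parmas, and Y. Matsuo. Near-Optimal Policy Identification in Robust Constrained Markov Decision Processes via Epigraph Form. In *International Conference on Learning Representations*, 2025. Erratum in arXiv:2408.16286.

T. Kitamura, A. Ghosh, A. Ayoub, T. D. Chu, and C. Szepesvári. Revisiting Subgradient Dominance in Robust MDPs: Counterexamples, Hardness, and Sufficient Conditions. arXiv:2604.21177, 2026.

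M. Li, D. Kuhn, and T. Sutter. Policy Gradient Algorithms for Robust MDPs with Non-Rectangular Uncertainty Sets. arXiv:2305.19004, 2023.

Q. Wang, S. Xu, C. P. Ho, and M. Petrik. Policy Gradient for Robust Markov Decision Processes. arXiv:2410.22114, 2024.

W. Wiesemann, D. Kuhn, and B. Rustem. Robust Markov Decision Processes. *Mathematics of Operations Research*, 38(1), 2013.

J. Zhang, A. Koppel, A. S. Bedi, C. Szepesvári, and M. Wang. Variational Policy Gradient Method for Reinforcement Learning with General Utilities. In *Advances in Neural Information Processing Systems*, 2020.

# Supplementary Materials

## A Useful Facts

The following facts are standard (Kakade & Langford, 2002; Agarwal et al., 2021). We include their proofs for completeness.

**Fact 1** (Performance difference). *For every model and all $\pi,u\in\Pi$,*

$$
J_M(u)-J_M(\pi)=\sum_s\rho_M^u(s)\,\langle Q_M^\pi(s,\cdot),u(s)-\pi(s)\rangle. \tag{5}
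$$

*Proof.* Since $\rho_M^u(I-\gamma P^u)=\mu^\top$, every vector $V$ satisfies

$$
J_M(u)-\langle\mu,V\rangle=\langle\rho_M^u,\ c^u+\gamma P^uV-V\rangle. \tag{6}
$$

Take $V=V_M^\pi$. ∎

**Fact 2** (Regularity). *The functions $J_M$ and $F$ are $\ell$-Lipschitz, $\|\nabla J_M(\pi)\|\le\ell$, and*

$$
|J_M(u)-J_M(\pi)-\langle\nabla J_M(\pi),u-\pi\rangle|\le\tfrac L2\|u-\pi\|^2. \tag{7}
$$

*Proof.* We have $|Q_M^\pi|\le c_{\max}/(1-\gamma)$ and $\|\rho_M^\pi\|_1=1/(1-\gamma)$, which give the gradient bound.

Put $h:=\sqrt{|\mathcal A|}\,\|u-\pi\|\ge\max_s\|u(s)-\pi(s)\|_1$. Each inner product in (5) has absolute value at most $c_{\max}h/(1-\gamma)$. Thus each $J_M$, and hence $F$, is $\ell$-Lipschitz. Finally,

$$
\rho_M^u-\rho_M^\pi=\gamma\rho_M^u(P^u-P^\pi)(I-\gamma P^\pi)^{-1}
$$

has $1$-norm at most $\gamma h/(1-\gamma)^2$. Replacing $\rho_M^u$ by $\rho_M^\pi$ in (5) therefore changes the sum by at most $\gamma c_{\max}h^2/(1-\gamma)^3$, which proves (7). ∎

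## B Proof of Theorem 1

The coverage bound follows from $1/2\le\rho_M^\pi(s)\le1/(1-\gamma_1)$.

Let $x,y$ be the switching probabilities in the two states. Under discount $\gamma$, the normalized occupancy $d$ of the first state solves $d=(1-\gamma)/2+\gamma[(1-x)d+y(1-d)]$. The discounted frequency of switching is therefore

$$
f_\gamma(x,y):=dx+(1-d)y=\frac{x+y}2-\frac{\gamma(x-y)^2}{2\,(1-\gamma+\gamma(x+y))}. \tag{8}
$$

By construction, $J_{M_0}=1-f_{\gamma_0}$ and $J_{M_1}=f_{\gamma_1}$.

**The iterates.** Exchanging the states leaves each model unchanged. When $x=y$, each gradient thus has identical rows for the two states. Projection acts on each row separately, so (3) preserves $x=y$. Hence $F(\pi_t)=\max\{1-x_t,x_t\}\ge1/2$.

**The optimum.** The sum $f_{\gamma_0}(1,y)+f_{\gamma_1}(1,y)$ is below $1$ at $y=0$ and equals $2$ at $y=1$. Choose $y\in(0,1)$ where it equals $1$. By (8), $f_\gamma(1,y)$ is strictly decreasing in $\gamma$. This policy therefore has $F=1-f_{\gamma_0}=f_{\gamma_1}<1/2$.

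**Dominance.** Both models are active at the uniform policy $\pi$. By (8), $J_{M_0}+J_{M_1}=1+\mathcal O((x-y)^2)$. The average $g$ of the two gradients at $\pi$ thus satisfies $\langle g,\pi-u\rangle=0$ for all $u\in\Pi$, although $F(\pi)>F^\star$. ∎

## C Proof of Theorem 2

### C.1 One Test Policy (Lemma 1)

Fix $z$, and abbreviate $G_M:=G_M^z$ and $w_M:=w_M^z$. For weights $\theta\in[0,1]^{\mathcal S}$, define the policy

$$
u(s):=(1-\theta(s))\,z(s)+\theta(s)\,\pi^\star(s).
$$

For every active $M$, Fact 1 and the gradient formula give

$$
F(z)-F^\star\le J_M(z)-J_M(\pi^\star)=\sum_s\rho_M^{\pi^\star}(s)G_M(s), \tag{9}
$$

$$
\langle\nabla J_M(z),z-u\rangle=\sum_s\rho_M^z(s)\theta(s)G_M(s). \tag{10}
$$

**Case (a).** Fix any active $N$ and take $\theta:=w_N/D$. Subtracting $D$ times (10) from (9) yields

$$
F(z)-F^\star-D\langle\nabla J_M(z),z-u\rangle\le\sum_s\rho_M^z(s)\,(w_M(s)-w_N(s))\,G_M(s)\le\beta.
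$$

The last step uses $|w_M-w_N|\le\omega$, $|G_M|\le2c_{\max}/(1-\gamma_{\max})$ and $\|\rho_M^z\|_1\le1/(1-\gamma_{\max})$.

**Case (b).** Let $N$ be the least-gain model. Take $\theta(s)=1$ if $G_N(s)>0$, and $\theta(s)=0$ otherwise. For every active $M$, we have $\rho_N^{\pi^\star}(s)\le D\mu_{\min}\le D\rho_M^z(s)$ and $G_N\le G_M$. Applying (9) to $N$ gives

$$
F(z)-F^\star\le\sum_s\rho_N^{\pi^\star}(s)\theta(s)G_N(s)\le D\sum_s\rho_M^z(s)\theta(s)G_M(s).
$$

Now use (10). ∎

### C.2 One Minimization (Lemma 2)

Let $(t,z)$ minimize

$$
\Phi(t,z):=F(z)+L\|z-\pi_t\|^2+(t-1)\frac\Delta T
$$

over the compact set $\{1,\dots,T+1\}\times\Pi$. Since $\Phi(T+1,\cdot)\ge F^\star+\Delta=\Phi(1,\pi_1)$, we may choose $t\le T$. Put $r:=\|z-\pi_t\|$. We compare $(t,z)$ with three competitors.

**The competitor $(t,\pi_t)$** gives $F(z)-F(\pi_t)\le-Lr^2$. By (7), every $M\in\mathcal M(\pi_t)$ then satisfies

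$$
\langle\nabla J_M(\pi_t),z-\pi_t\rangle\le F(z)-F(\pi_t)+\tfrac L2r^2\le-\tfrac L2r^2 .
$$

The same bound holds for $g_t$.

**The competitor $(t+1,z)$** gives, because projection is nonexpansive,

$$
r^2-\frac{\Delta}{LT}\le\|z-\pi_{t+1}\|^2\le\|z-\pi_t+\eta g_t\|^2\le r^2-\eta Lr^2+\eta^2\ell^2 .
$$

Rearranging shows that $Lr\le\sigma$.

**The competitor $(t,z+\tau v)$**, where $v:=u-z$ and $0<\tau\le1$, gives the first inequality below. The second follows from (7), with $M_\tau$ any model active at $z+\tau v$:

$$
-2\tau Lr\|v\|-L\tau^2\|v\|^2\le F(z+\tau v)-F(z)\le\tau\langle\nabla J_{M_\tau}(z),v\rangle+\tfrac L2\tau^2\|v\|^2 .
$$

Divide by $\tau$, and let $\tau\to0$ along a sequence for which $M_\tau$ converges to some $M\in\mathcal M$. The gradient is continuous in the model, so $\langle\nabla J_M(z),z-u\rangle\le2\sigma\|z-u\|$. Lower semicontinuity of $\psi$ gives $J_M(z)-\psi(M)\ge\lim F(z+\tau v)=F(z)$, so $M$ is active at $z$. ∎

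### C.3 Combining the Lemmas

Take $t,z$ from Lemma 2. Take $u$ from Lemma 1 for this $z$, and then $M$ from Lemma 2 for this $u$. Since $F$ is $\ell$-Lipschitz,

$$
F(\pi_t)-F^\star\le\frac{\ell\sigma}L+D\langle\nabla J_M(z),z-u\rangle+\beta\le\Big(\frac\ell L+2D\sqrt{2|\mathcal S|}\Big)\sigma+\beta .
$$

This is (4). ∎

### C.4 Proof of Corollary 1

We use the standard halving argument. Put $\varepsilon_j:=2^j\varepsilon$ for $j\ge0$, and suppose an iterate has gap at most $2\varepsilon_j$. Apply (4) to the run beginning at that iterate, with $T_j:=\lceil4K^2/(\eta\varepsilon_j)\rceil$. Within $T_j-1$ further updates, some iterate has gap at most

$$
\sqrt{\varepsilon_j^2/2+\varepsilon^2/2}\le\varepsilon_j .
$$

Start with $j$ large enough and descend to $j=0$. The total number of updates is at most

$$
\sum_{j\ge0}\frac{4K^2}{\eta\,2^j\varepsilon}=\frac{8K^2}{\eta\varepsilon}=16K^4L\ell^2\varepsilon^{-3}.\qquad∎
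$$

## D Proofs for Section 4

**Proof of Proposition 2.** Fix $\pi$. First suppose that an active $N$ has $Q_N^\pi\ge Q_M^\pi$ for every active $M$. Then $V_N^\pi\ge V_M^\pi$. These vectors have the same average under the full-support $\mu$, so they are equal. Consequently,

$$
G_M^\pi(s)-G_N^\pi(s)=\langle Q_N^\pi(s,\cdot)-Q_M^\pi(s,\cdot),\pi^\star(s)\rangle\ge0 .
$$

Now suppose that $\mathcal M$ is $s$-rectangular. Let $V$ solve

$$
V(s)=\max_{\mathcal U_s}\,(c^\pi+\gamma P^\pi V)(s)\qquad\text{for all }s. \tag{11}
$$

A solution exists because the right-hand side is a $\gamma$-contraction in the maximum norm. Apply (6) with $u=\pi$. Since $\rho_M^\pi>0$, we get $J_M(\pi)\le\langle\mu,V\rangle$, with equality exactly when $M$ attains every maximum in (11). Rectangularity supplies such a model.

Thus $\mathcal M(\pi)$ is the product of the compact sets of maximizers in (11), and every active model has $V_M^\pi=V$. On this product, $Q_M^\pi(s,\cdot)$ and $G_M^\pi(s)$ are continuous functions of the $s$-th component alone. Choosing each component to minimize $G_M^\pi(s)$ produces a least-gain model. ∎

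**Proof of Proposition 3.** Since $\gamma_0=0$, we have $w_{M_0}^\pi\equiv1$. The normalized state occupancies of $M_1$ lie in $[(1-\gamma)/2,(1+\gamma)/2]$. Hence $\omega\le2\gamma/(1-\gamma)\le4\gamma$, and so $\beta\le32\gamma$.

At $(x,y)=(1,\gamma/4)$, formula (8) gives

$$
J_{M_0}=\frac12-\frac\gamma8,\qquad J_{M_1}=\frac12+\frac\gamma8-\frac\gamma2\cdot\frac{(1-\gamma/4)^2}{1+\gamma^2/4}\le\frac12-\frac\gamma8,
$$

because $(1-\gamma/4)^2/(1+\gamma^2/4)\ge49/68>1/2$. Therefore $F^\star\le1/2-\gamma/8$, while $F(\pi_t)\ge1/2$ by Theorem 1. ∎
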